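# Exact Limits of Slicing for Weighted Jensen-Shannon and Information Gain Feature Screening with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening by weighted Jensen-Shannon divergence (WJS) or information gain (IG) first slices a covariate into $J$ categories. This paper determines how much of the population index the best slicing keeps in the worst case, when the response has $R$ classes and slices may be arbitrary sets. First, as $R\to\infty$ with $(\log J)/R$ tending to a positive constant, we find the exact limit at every fixed signal strength, for WJS with balanced classes and for IG with arbitrary classes. Second, for arbitrary classes and signals of at least $\varepsilon\le c_\eta R^{-4}$, the number of slices needed to keep a fixed fraction $\eta$ is
$$m(\eta)^R+(1-\eta)^{-R/2}\log(1/\varepsilon),$$
up to a factor polynomial in $R$. The base $m(\eta)$ is an explicit exponential moment of the negative binomial law for WJS and of the Poisson law for IG. It strictly exceeds the Gaussian value $(1-\eta)^{-1/2}$. Third, for $\log R\ll\log J\ll R$ and signals between $e^{-R}$ and an explicit threshold, we find the exact worst-case constant for the index adjusted by $\log J$.

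**Keywords:** Feature Screening, Multi-Class Response, Weighted Jensen-Shannon Divergence, Information Gain, Slicing

## 1. Introduction

In tumor classification and text analysis, a very large number of covariates must often be ranked by their association with a response that has many classes. Fan and Lv [1] introduced sure independence screening for such ranking problems. For categorical responses, Huang *et al.* [2] used Pearson's statistic, and Ni and Fang [3] used information gain. Jiang and Deng [4] proposed the weighted Jensen-Shannon divergence. They slice each continuous covariate into $J$ categories and, following [3], adjust the index by dividing it by $\log J$. Few slices do better in one of their simulations, and many slices do better on their real data. Their theory assumes that the *sliced* index is large enough. It therefore leaves open how many slices are needed and what the adjusted index measures.

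Information theory has studied the same operation under the name of quantization. Tal [5] and Kartowsky and Tal [6] showed that the worst absolute loss of mutual information has order $J^{-2/(R-1)}$ for fixed $R$. Adler *et al.* [7] gave simple quantizers for large $R$. Screening deals with weak signals, so it is the relative loss that matters. Bhatt *et al.* [8] proved that, for two classes and information $\varepsilon$, keeping a fixed fraction takes order $\log(1/\varepsilon)$ slices. Pensia *et al.* [9] obtained related inequalities for other divergences between two distributions. For $R$ classes, [8] showed that roughly $(\log(R/\varepsilon))^{\eta(R-1)}$ slices keep a fraction $\eta$, and conjectured that the power $R-1$ is necessary for $\eta$ near one.

This paper solves the many-class problem with exact constants in the exponent. Theorem 3.1 gives the limiting retained index for exponentially many slices, for balanced WJS and for unrestricted IG. The latter is the large-alphabet limit of the information distillation function of [8]. Theorem 3.2 gives the required number of slices at weak signals up to a polynomial in $R$, and its upper bound also disproves Conjecture 1 of [8]. Theorem 3.3 treats the adjusted index, and Theorem 3.4 gives the consequence for ranking.

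The main tool is an identity that produces a random slicing which is equally good, in an exponential sense, for every posterior distribution. We use the view of slicing as Bregman clustering from [10], and the random coding and type arguments of rate distortion theory [11]. Our hard examples are related to normalized maximum likelihood, whose mixture representations and Poisson tilting were studied in [12] and [13]. Spreading the signal over many scales is an idea from [8].

Section 2 defines the indexes. Section 3 states the theorems, Section 4 gives numerical values, and Section 5 concludes. The proofs are in the appendix.

## 2. Method

### 2.1. Basic Assumption

Let $Y\in\{1,\dots,R\}$ with $R\ge2$ and $p_r=\Pr(Y=r)>0$. The classes are *balanced* if every $p_r=1/R$. Logarithms are natural. For a covariate $X$ of any type, put $Z_r=\Pr(Y=r\mid X)/p_r$. Then
$$Z_r\ge0,\qquad \sum_r p_rZ_r=1,\qquad EZ_r=1. \tag{1}$$
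Every random vector satisfying (1) arises in this way: take $X=Z$ and $\Pr(Y=r\mid X)=p_rZ_r$.

### 2.2. WJS and IG

Both indexes have the form
$$I(X)=E\Phi(Z),\qquad \Phi(z)=\sum_r p_r\varphi(z_r).$$
The table gives $\varphi$, its convex conjugate $\varphi^*$, and an associated count variable $K_\lambda$ with mean $\lambda>0$.

| | WJS | IG |
|---|---|---|
| $\varphi(z)$ | $z\log z-(1+z)\log\frac{1+z}{2}$ | $z\log z-z+1$ |
| $\varphi''(z)$ | $1/(z(1+z))$ | $1/z$ |
| $\varphi^*(t)$ | $-\log(2-e^t),\ t<\log2$ | $e^t-1$ |
| $\Pr(K_\lambda=k)$ | $\frac{\Gamma(k+\lambda)}{k!\,\Gamma(\lambda)}2^{-k-\lambda}$ | $e^{-\lambda}\lambda^k/k!$ |
| $\beta_{\max}$ | $2\log2$ | $\infty$ |
| $\Theta$ | $[0,\infty)$ | $[0,1)$ |

Here $\beta_{\max}$ is the supremum of the index over all $R$, and $\Theta$ is a parameter range used below. The index $e_j$ of [4] equals $I(X_j)/(2\log 2)$ in the first column. In the second column $I(X)$ is the mutual information. In both,
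$$Ee^{tK_\lambda}=e^{\lambda\varphi^*(t)}. \tag{2}$$

### 2.3. Sliced Indexes

Let $I_J(X)$ be the supremum of $I(T(X))$ over measurable maps $T$ with at most $J$ values. Define
$$G_{R,J}(\beta)=\inf\{I_J(X): I(X)\ge\beta\},$$
where the infimum is over all joint laws with $R$ classes. Define $G^{\rm bal}_{R,J}$ in the same way for balanced classes. Let $J^*(\eta,R,\varepsilon)$ be the least $J$ such that $I_J(X)\ge\eta I(X)$ for every joint law with $R$ classes and $I(X)\ge\varepsilon$.

The map $T$ may depend on the joint law, and its slices need not be intervals. Thus our impossibility results apply to the quantile slices of [3] [4], while our guarantees use more general slices.

### 2.4. The Constants

Put $\Lambda_\lambda=\lambda\varphi(K_\lambda/\lambda)$, which is half the deviance of $K_\lambda$. Define
$$\psi(\theta,a,\lambda)=\log Ee^{\theta\Lambda_\lambda+a(K_\lambda-\lambda)},\qquad \psi(\theta,\lambda)=\psi(\theta,0,\lambda),$$
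$$m(\eta)=\sup_{\lambda>0}Ee^{\eta\Lambda_\lambda},\qquad \kappa=\sup_{\lambda>0}E\Lambda_\lambda,$$
$$b(\theta,\rho)=\sup_{\lambda>0}\inf_{a\in\mathbb R}\frac{\psi(\theta,a,\lambda)-\rho}{\lambda},\qquad F(\beta,\rho)=\sup_{\theta\in\Theta}\{\theta\beta-b(\theta,\rho)\}.$$
Jensen's inequality gives $\psi\ge0$, so $b\ge0$. Lemma 2 shows that $\kappa$ is attained at some $\lambda_*\in(0,\infty)$.

## 3. Theoretical Properties

Each of the following conditions is used only where it is named.

**Condition 1 (C1).** $R\to\infty$ and $(\log J)/R\to\rho\in(0,\infty)$.

**Condition 2 (C2).** $R\to\infty$, $\log J/\log R\to\infty$ and $(\log J)/R\to0$.

**Condition 3 (C3).** Among the covariates $X_1,\dots,X_P$, those in a set $D$ have $I(X_j)\ge\beta$, and the others have $I(X_j)\le\alpha$, where $\alpha<\beta$.

Under (C1) a positive fraction of the signal survives. Under (C2) the worst-case fraction tends to zero. Condition (C3) is imposed before slicing, and it allows unimportant covariates to be weakly associated with the response.

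**Theorem 3.1.** Assume (C1) and fix $0<\beta<\beta_{\max}$. For both indexes,
$$G^{\rm bal}_{R,J}(\beta)\to F(\beta,\rho).$$
For IG we also have $G_{R,J}(\beta)\to F(\beta,\rho)$, and
$$F(\beta,\rho)=\sup_{0\le\theta<1}\left\{\theta\beta-(1-\theta)\log\Big(1+\frac{B(\theta,\rho)}{1-\theta}\Big)\right\},\qquad B(\theta,\rho)=\sup_{\lambda>0}\frac{\psi(\theta,\lambda)-\rho}{\lambda}. \tag{3}$$

**Theorem 3.2.** Fix either index and $0<\eta<1$, and put
$$\Xi=m(\eta)^R+(1-\eta)^{-R/2}\log(1/\varepsilon).$$
There are constants $c_\eta,C_\eta>0$ such that, for all $R\ge2$ and $0<\varepsilon\le c_\eta R^{-4}$,
$$c_\eta R^{-1}\,\Xi\le J^*(\eta,R,\varepsilon)\le C_\eta R^{12}\,\Xi .$$
The upper bound holds for all $0<\varepsilon\le1/2$. Moreover, $m(\eta)>(1-\eta)^{-1/2}$.

The two terms come from different covariates. The first arises when the posterior probabilities are proportional to small counts. The second arises when small perturbations of the prior occur on many scales. Since the first base is larger, the second term matters only when $\varepsilon$ is doubly exponentially small in $R$.

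**Theorem 3.3.** Assume (C2), and let $e^{-R}\le\beta\le\beta_0$ for a fixed $\beta_0<\kappa/\lambda_*$. For both indexes,
$$\frac{G_{R,J}(\beta)}{\log J}\sim\frac{G^{\rm bal}_{R,J}(\beta)}{\log J}\sim\frac{\beta}{\kappa R},\qquad\text{and}\qquad \kappa>\frac12 .$$

In this range, division by $\log J$ removes exactly the dependence of the worst-case signal on the number of slices. A factor $1/R$ remains, so a threshold for the adjusted index should take the number of classes into account.

**Theorem 3.4.** Write $G=G_{R,J}(\beta)$, or $G=G^{\rm bal}_{R,J}(\beta)$ if only balanced models are considered.

(a) Under (C3) with $\alpha<G$, the index $I_J$ ranks every covariate in $D$ above every other covariate. Suppose further that each covariate has at most $L$ categories and that the index is WJS. Let $\hat I_J$ be $I_J$ computed from the empirical law of $N$ independent observations, and put $\tau=(\sqrt G-\sqrt\alpha)^2/36$. Then
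$$\Pr\Big(\min_{j\in D}\hat I_J(X_j)>\max_{j\notin D}\hat I_J(X_j)\Big)\ge1-P\,2^{RL}e^{-2N\tau^2}.$$

(b) If $J>R$ and $G<\alpha<\beta$, there is a model with two covariates that satisfies (C3) and in which $I_J$ reverses their order.

In the settings of Theorem 3.1, the curve $\alpha=F(\beta,\rho)$ is therefore the exact limiting boundary for correct population ranking after optimal slicing.

## 4. Numerical Illustration

The following values of $E\Lambda_\lambda$ come from summing the defining series. They are not used in the proofs.

| $\lambda$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| WJS | 0.493 | 0.560 | 0.560 | 0.500 |
| IG | 0.573 | 0.570 | 0.547 | 0.500 |

Numerically, $\kappa$ is about $0.56$ for WJS and about $0.58$ for IG. The two guarantees in Theorem 3.3 are thus close to each other. Both are smaller than the value $2\beta/R$ that a Gaussian approximation predicts.

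## 5. Conclusion

With many classes, the worst-case cost of slicing is governed by one scalar family of laws: negative binomial for WJS and Poisson for IG. Exponential moments of the deviance give the retention curve and the exponential growth rate of the required number of slices. The mean deviance gives the constant for the adjusted index.

Three questions remain open here. We have not found the WJS curve at a fixed signal for unbalanced classes. We have not optimized the polynomial factor in Theorem 3.2. We also give no efficient algorithm or optimal sample size for learning the slices.

## References

[1] Fan, J. and Lv, J. (2008) Sure Independence Screening for Ultrahigh Dimensional Feature Space. *Journal of the Royal Statistical Society B*, **70**, 849-911.

[2] Huang, D., Li, R. and Wang, H. (2014) Feature Screening for Ultrahigh Dimensional Categorical Data with Applications. *Journal of Business & Economic Statistics*, **32**, 237-244.

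[3] Ni, L. and Fang, F. (2016) Entropy-Based Model-Free Feature Screening for Ultrahigh-Dimensional Multiclass Classification. *Journal of Nonparametric Statistics*, **28**, 515-530.

[4] Jiang, Q. and Deng, G. (2023) Model-Free Ultra-High-Dimensional Feature Screening for Multi-Classified Response Data Based on Weighted Jensen-Shannon Divergence. *Open Journal of Statistics*, **13**, 822-849.

[5] Tal, I. (2017) On the Construction of Polar Codes for Channels with Moderate Input Alphabet Sizes. *IEEE Transactions on Information Theory*, **63**, 1501-1509.

[6] Kartowsky, A. and Tal, I. (2019) Greedy-Merge Degrading Has Optimal Power-Law. *IEEE Transactions on Information Theory*, **65**, 917-934.

[7] Adler, A., Tang, J. and Polyanskiy, Y. (2022) Efficient Representation of Large-Alphabet Probability Distributions. arXiv:2205.03752.

[8] Bhatt, A., Nazer, B., Ordentlich, O. and Polyanskiy, Y. (2021) Information-Distilling Quantizers. *IEEE Transactions on Information Theory*, **67**, 2472-2487. arXiv:1812.03031.

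[9] Pensia, A., Jog, V. and Loh, P.-L. (2024) Communication-Constrained Hypothesis Testing: Optimality, Robustness, and Reverse Data Processing Inequalities. *IEEE Transactions on Information Theory*, **70**, 389-414.

[10] Banerjee, A., Merugu, S., Dhillon, I.S. and Ghosh, J. (2005) Clustering with Bregman Divergences. *Journal of Machine Learning Research*, **6**, 1705-1749.

[11] Csiszár, I. and Körner, J. (2011) *Information Theory: Coding Theorems for Discrete Memoryless Systems*. 2nd Edition, Cambridge University Press.

[12] Barron, A., Roos, T. and Watanabe, K. (2014) Bayesian Properties of Normalized Maximum Likelihood and Its Fast Computation. *IEEE International Symposium on Information Theory*.

[13] Yang, X. and Barron, A. (2017) Minimax Compression and Large Alphabet Approximation through Poissonization and Tilting. *IEEE Transactions on Information Theory*, **63**, 2866-2884.

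[14] Sato, K. (1999) *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

[15] Janson, S. (2012) Simply Generated Trees, Conditioned Galton-Watson Trees, Random Allocations and Condensation. *Probability Surveys*, **9**, 103-252.

[16] Endres, D.M. and Schindelin, J.E. (2003) A New Metric for Probability Distributions. *IEEE Transactions on Information Theory*, **49**, 1858-1860.

[17] Lin, J. (1991) Divergence Measures Based on the Shannon Entropy. *IEEE Transactions on Information Theory*, **37**, 145-151.

## Appendix

We first prove four lemmas. A *codeword* is a vector $t$ with every $\varphi^*(t_r)$ finite. Its gain at $z$ is
$$g(z,t)=\sum_rp_r\{t_rz_r-\varphi^*(t_r)\}.$$
Thus $g(z,0)=0$ and $\sup_tg(z,t)=\Phi(z)$.

**Lemma 1.**

(a) $I_J(X)=\sup_{t^1,\dots,t^J}E\max_jg(Z,t^j)$.

(b) If $n>0$ and $Ee^{n(g(Z,t)-\theta\Phi(Z))}\le1/M$ for all $t$, then any $J$ codewords satisfy
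$$E\max_jg(Z,t^j)\le\theta E\Phi(Z)+n^{-1}\log(J/M).$$
This part does not require (1) or $\sum_r p_r=1$.

(c) $E\Phi(Z)^2\le R$.

**Proof.** (a) Since $g$ is affine in $z$, we have $I(T)=E\Phi(E[Z\mid T])=\sup_{t^1,\dots,t^J}Eg(Z,t^T)$. Now maximize over $T$.

(b) Apply Jensen's inequality to $\exp\{n\max_j(g(Z,t^j)-\theta\Phi(Z))\}$ and bound the maximum of the exponentials by their sum.

(c) For IG, $0\le\Phi(Z)\le\sum_rp_rZ_r\log(1/p_r)$. By Jensen's inequality, $E\Phi^2\le\sum_rp_r\log^2p_r\le R$. The function $\varphi$ is smaller for WJS than for IG, by comparison of second derivatives. ∎

**Lemma 2.** Fix $0\le\theta<1$. Then $e^{\psi(\theta,\lambda)}\le2/(1-\theta)$, and $\psi(\theta,\lambda)\to0$ as $\lambda\to0$. As $\lambda\to\infty$,
$$e^{\psi(\theta,\lambda)}=(1-\theta)^{-1/2}\Big(1+\frac{\sigma\theta}{(1-\theta)\lambda}+O(\lambda^{-2})\Big), \tag{4}$$
where $\sigma=1/8$ for WJS and $\sigma=1/12$ for IG. The suprema defining $\kappa$ and $m(\eta)$, $0<\eta<1$, are attained, with $\kappa>1/2$ and $m(\eta)>(1-\eta)^{-1/2}$. Finally, $\log m(\eta)=\kappa\eta+O(\eta^2)$ as $\eta\to0$.

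**Proof.** By (2) and Chernoff's bound on each side of the mean,
$$\Pr(\Lambda_\lambda\ge x)\le2e^{-x}.$$
This gives the first bound, the final assertion, and uniform integrability. Hence $\psi(\theta,\lambda)$ and $E\Lambda_\lambda$ are continuous in $\lambda$. Both vanish as $\lambda\to0$, because $\Pr(K_\lambda=0)\to1$.

Put $z=k/\lambda$. By the tail bound, the terms with $|z-1|>1/2$ contribute an exponentially small amount to $Ee^{\theta\Lambda_\lambda}$. For the other terms, Stirling's formula gives
$$\Pr(K_\lambda=k)=\sqrt{\frac{\varphi''(z)}{2\pi\lambda}}\,e^{-\lambda\varphi(z)}\Big(1-\frac{s(z)}\lambda+O(\lambda^{-2})\Big). \tag{5}$$
Here $12s(z)=1+1/z-1/(1+z)$ for WJS and $12s(z)=1/z$ for IG, so $s(1)=\sigma$.

The Euler-Maclaurin formula with four derivatives replaces the sum over $k$ by an integral, with error $O(\lambda^{-2})$. Laplace's method gives
$$\int_{1/2}^{3/2}\sqrt{x\varphi''(z)/(2\pi)}\,e^{-x\varphi(z)}dz=1+\sigma'/x+O(x^{-2})$$
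for some constant $\sigma'$. Taking $x=(1-\theta)\lambda$, we obtain
$$e^{\psi(\theta,\lambda)}=(1-\theta)^{-1/2}\Big(1+\frac{\sigma'}{(1-\theta)\lambda}-\frac\sigma\lambda+O(\lambda^{-2})\Big).$$
The case $\theta=0$ forces $\sigma'=\sigma$, which proves (4).

These estimates are uniform over complex $|\theta|\le1/2$. Differentiating at zero therefore gives $E\Lambda_\lambda=1/2+\sigma/\lambda+O(\lambda^{-2})$. Both $E\Lambda_\lambda$ and $Ee^{\eta\Lambda_\lambda}$ thus exceed their limits at infinity for large $\lambda$. This gives the strict inequalities and the attainment. ∎

The next lemma is the identity on which our guarantees rest.

**Lemma 3.** Let $\theta\ge0$ and suppose $\psi=\psi(\theta,a,\lambda)<\infty$. There is a probability measure $Q$ on $\{t\in\mathbb R:\varphi^*(t)<\infty\}$ such that, for every real $z\ge0$,
$$\int e^{\lambda(tz-\varphi^*(t))}Q(dt)=e^{\theta\lambda\varphi(z)+a\lambda(z-1)-\psi}. \tag{6}$$

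**Proof.** Let $\omega(y)=1-e^{-y}$ for WJS and $\omega(y)=1$ for IG. Then $\varphi''(z)=\int_0^\infty e^{-zy}\omega(y)\,dy$. Since $\varphi(1)=\varphi'(1)=0$,
$$\varphi(z)=\int_0^\infty\big(e^{-(z-1)y}-1+(z-1)y\big)\frac{e^{-y}\omega(y)}{y^2}\,dy,\qquad z\ge0.$$
Let $U$ be the centered infinitely divisible variable with no Gaussian part and with jumps $-y$ of intensity $\theta\lambda e^{-y}\omega(y)y^{-2}dy$. The Lévy-Khintchine formula extends to every real exponent for which the integral over large jumps is finite [14, Theorem 25.17]. Hence $Ee^{(z-1)U}=e^{\theta\lambda\varphi(z)}$ for $z\ge0$. The law $\mu$ of $a+U/\lambda$ therefore satisfies
$$\int e^{\lambda t(z-1)}\mu(dt)=e^{\theta\lambda\varphi(z)+a\lambda(z-1)}. \tag{7}$$
Put $z=K_\lambda/\lambda$ and take expectations. By Tonelli's theorem and (2),
$$\int e^{\lambda\varphi^*(t)-\lambda t}\mu(dt)=e^\psi.$$
So $Q(dt)=e^{\lambda\varphi^*(t)-\lambda t-\psi}\mu(dt)$ is a probability measure, $\varphi^*$ is finite almost everywhere, and (7) becomes (6). ∎

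For positive weights $q_r$ with any total $|q|$, define $\Phi_q$ and $g_q$ by using $q$ in place of $p$.

**Lemma 4.** Let $0\le\theta<1$ and $B\ge0$, and suppose $\psi(\theta,\lambda)\le\rho+B\lambda$ for all $\lambda$. Put
$$H=\frac{10R}{1-\theta},\qquad \Delta(z)=(1-\theta)\Phi_q(z)+B|q|.$$
For $0<u\le v$ there is a measure $\nu$ on codewords, with total mass
$$|\nu|\le CH^{11}(1+\log(v/u))\,e^{\rho R}$$
for an absolute constant $C$, such that every $z\in[0,\infty)^R$ with $u\le\Delta(z)\le v$ satisfies
$$\nu\{t:\Phi_q(z)-g_q(z,t)\le(1-H^{-2})\Delta(z)\}\ge1. \tag{8}$$

**Proof.** *Step 1: one coordinate.* Put $h=4\log H$, and let $Q_\lambda$ be the measure of Lemma 3 with $a=0$. For each integer $j\ge1$ and each $y>0$ with $\lambda\varphi(y)=j$, place mass $1/(4j^2)$ at $\varphi'(y)$. This defines a measure $S_\lambda$ of mass at most one. Put
$$M_\lambda=e^{\psi(\theta,\lambda)}Q_\lambda+S_\lambda/R,\qquad\text{so that}\qquad |M_\lambda|\le(1+1/R)e^{\psi(\theta,\lambda)}.$$
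For a scalar $z\ge0$, write
$$\ell(t)=\lambda(\varphi(z)+\varphi^*(t)-tz)\ge0,\qquad A=(1-\theta)\lambda\varphi(z),\qquad w(t)=A-\ell(t).$$
We claim that some probability measure $P_{\lambda,z}$ satisfies
$$\ell\le2h\quad P_{\lambda,z}\text{-a.s.},\qquad M_\lambda\ge\Big(1-\frac1{2R}\Big)e^{-w}P_{\lambda,z}. \tag{9}$$

Suppose first that $A\le h$. By (6), $e^{w+\psi}Q_\lambda$ is a probability measure. It gives $\{w<-h\}$ mass at most $e^{\psi-h}\le1/(2R)$. Conditioning it on $\{w\ge-h\}$ proves (9).

Suppose next that $A>h$. Take $j=\lceil\lambda\varphi(z)\rceil-1$, and choose $y$ between $1$ and $z$ with $\lambda\varphi(y)=j$. Let $P_{\lambda,z}$ be the point mass at $t=\varphi'(y)$. Then
$$tz-\varphi^*(t)=\varphi(y)+\varphi'(y)(z-y)\ge\varphi(y),$$
so $\ell\le1$. Since $A>9$, we have $e^A/A^2\ge e^{A/2}\ge H^2$. Hence $e^w\ge A^2H^2/e\ge4Rj^2$, which proves (9).

*Step 2: changing the scale one coordinate at a time.* Put $\delta=1/(4Rh)$ and $n_i=(1+\delta)^i$ for $i\in\mathbb Z$. A *stage* is a pair $s=(i,j)$ with $0\le j<R$ and $1/(2v)\le n_i\le4Rh/u$. Order the stages lexicographically. At stage $s$, put $\lambda_r=n_{i+1}q_r$ for $r\le j$ and $\lambda_r=n_iq_r$ for $r>j$. Define
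$$M_s=\bigotimes_rM_{\lambda_r},\qquad \nu=2e^{2h+3}\sum_se^{-n_{i+1}B|q|}M_s .$$
Since $\sum_r\lambda_r\le n_{i+1}|q|$,
$$|\nu|\le CH^8\sum_s\exp\Big\{\sum_r\big(\psi(\theta,\lambda_r)-B\lambda_r\big)\Big\}. \tag{10}$$
There are at most $CH^3(1+\log(v/u))$ stages, which gives the mass bound.

Fix $z$ and write $\Delta=\Delta(z)$. Draw independent variables with laws $P_{n_iq_r,z_r}$, one for each pair $(i,r)$. At stage $s$, use those corresponding to $\lambda_1,\dots,\lambda_R$. They form a codeword with law $P_s=\bigotimes_rP_{\lambda_r,z_r}$, and consecutive codewords differ in only one coordinate. Let $\ell_r,w_r$ be the functions of Step 1 for $(\lambda_r,z_r)$, and put
$$W_s=n_i\Delta-\sum_r\ell_r .$$

Start at $(i,0)$ for the largest $i$ with $n_i\Delta\le1$. There $W_s\le1$. Stop at $(i,0)$ for the smallest $i$ with $n_i\Delta\ge3Rh$. There $W_s\ge Rh\ge1$. Throughout, $1/2\le n_i\Delta\le4Rh$, so all these pairs are stages, and each step increases $W_s$ by at most $2h+1$. Thus some stage has $1\le W_s\le2h+2$. If $E_s$ is the set of codewords satisfying this inequality at stage $s$, then
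$$\sum_sP_s(E_s)\ge1,$$
where the sum is over the stages just traversed.

Every $t\in E_s$ belongs to the set in (8), because $4Rh\le H^2$ and
$$\Phi_q(z)-g_q(z,t)\le\sum_r\ell_r/n_i\le\Delta-1/n_i\le(1-H^{-2})\Delta .$$
On $E_s$ we also have
$$\sum_rw_r\le W_s+\delta n_i\Delta-n_{i+1}B|q|\le2h+3-n_{i+1}B|q|.$$
By (9), $M_s\ge\frac12e^{-\sum_rw_r}P_s$. So the term of $\nu$ indexed by $s$ gives $E_s$ mass at least $P_s(E_s)$. Summing proves (8). ∎

We apply Lemma 4 by drawing $J-1$ independent codewords from $\nu/|\nu|$. For each eligible $z$, all of them miss the set in (8) with probability at most $e^{-(J-1)/|\nu|}$. The last codeword is taken to have gain zero, so the best gain is never negative.

### Theorem 3.1 proof

*Step 1: hard examples.* We use the following local form of Cramér's theorem [15, Section 18]. Let $\omega_0,\omega_1,\dots$ be positive weights whose generating function has a positive radius of convergence. If $n/R\to\lambda\in(0,\infty)$, then
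$$\frac1R\log\sum_{k_1+\dots+k_R=n}\prod_r\omega_{k_r}\to\inf_a\Big\{\log\sum_k\omega_ke^{ak}-a\lambda\Big\}. \tag{11}$$

Fix $\theta\in\Theta$ and $\lambda>0$, and put $n=\lfloor\lambda R\rfloor$ and $\lambda_R=n/R$. Take the weights
$$\omega_k=\Pr(K_{\lambda_R}=k)\,e^{\theta\lambda_R\varphi(k/\lambda_R)},$$
and let $M_R$ be the sum over $k_1+\dots+k_R=n$ in (11). Draw $(k_r)$ with sum $n$ with probability $\prod_r\omega_{k_r}/M_R$, and set $Z_r=k_r/\lambda_R$. By symmetry, (1) holds with balanced classes.

Dropping the constraint on the sum and using (2) gives $Ee^{n(g(Z,t)-\theta\Phi(Z))}\le1/M_R$. By Lemma 1,
$$I_J(X)-\theta I(X)\le n^{-1}\log(J/M_R). \tag{12}$$
Replacing $\lambda_R$ by $\lambda$ changes $\log\omega_k$ by $O((1+k)/R)$, and hence changes $\log M_R$ by $O(1)$. By (11), the right side of (12) therefore tends to $(\rho-\inf_a\psi(\theta,a,\lambda))/\lambda$.

*Step 2: the upper limit.* With the class probabilities fixed, $I$ is linear in the law of $Z$, and $I_J$ is convex in it by Lemma 1(a). So $G^{\rm bal}_{R,J}$ is convex and nondecreasing. Mixing the covariate $X=Y$ with an uninformative one shows that $G^{\rm bal}_{R,J}(\beta')\le\beta'$ for each $\beta'<\beta_{\max}$ and all large $R$.

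Let $\theta_R\ge0$ be a subgradient of $G^{\rm bal}_{R,J}$ at $\beta$. For each $\beta'\in(\beta,\beta_{\max})$, eventually $\theta_R\le\beta'/(\beta'-\beta)$. Pass to a subsequence that attains the upper limit of $G^{\rm bal}_{R,J}(\beta)$ and along which $\theta_R\to\theta_\infty$. For IG, $\theta_\infty\le1$.

Take $0\le\theta<\theta_\infty$, or $\theta=0$ if $\theta_\infty=0$. For large $R$, every balanced model satisfies
$$G^{\rm bal}_{R,J}(\beta)\le\theta_R\beta+I_J(X)-\theta_RI(X)\le\theta_R\beta+I_J(X)-\theta I(X).$$
Apply Step 1 and optimize over $\lambda$. The upper limit is at most $\theta_\infty\beta-b(\theta,\rho)\le F(\beta,\rho)+(\theta_\infty-\theta)\beta$. Letting $\theta\to\theta_\infty$ gives
$$\limsup G^{\rm bal}_{R,J}(\beta)\le F(\beta,\rho). \tag{13}$$

*Step 3: the lower limit for IG.* Let $\tilde F$ be the supremum over $\theta$ in (3). Fix $\theta\in[0,1)$ and $0<\rho'<\rho$, and put
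$$B=B(\theta,\rho'),\qquad c=\frac{1-\theta}{1-\theta+B},\qquad \gamma=c-1-\log c .$$
By Lemma 2, $0\le B<\infty$. For arbitrary class probabilities $p$, take $q=cp$. If $\sum_rp_rz_r=1$, then
$$\Phi_q(z/c)=\Phi(z)+\gamma,\qquad g(z,t+\log c)=g_q(z/c,t)-\gamma,$$
where $\log c$ is added to each coordinate. So any codeword in the set (8) for $z/c$, shifted by $\log c$, has gain at $z$ at least
$$\theta\Phi(z)-cB-(1-\theta)\gamma=\theta\Phi(z)-(1-\theta)\log\Big(1+\frac B{1-\theta}\Big).$$

Apply Lemma 4 to the vectors with $1/R\le\Phi(z)\le R^2$, for which we may take $v/u\le R^3$. The probability of a miss tends to zero, since $\rho'<\rho$. By Lemma 1(c), the remaining vectors contribute at most $2/R$ to $E\Phi$. Lemma 1(a) now gives
$$\liminf G_{R,J}(\beta)\ge\theta\beta-(1-\theta)\log\Big(1+\frac B{1-\theta}\Big).$$
The function $B(\theta,\cdot)$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\rho'\to\rho$ and optimizing over $\theta$ yields $\liminf G_{R,J}(\beta)\ge\tilde F$.

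In view of (13) and $G_{R,J}\le G^{\rm bal}_{R,J}$, it remains to prove $F\le\tilde F$. Now write $B=B(\theta,\rho)$. We show that
$$b(\theta,\rho)\ge(1-\theta)\log\Big(1+\frac B{1-\theta}\Big).$$
This is clear if $B=0$. Otherwise Lemma 2 shows that $B$ is attained at some $\mu\in(0,\infty)$, where $\psi(\theta,\mu)=\rho+B\mu$ and $\partial_\mu\psi(\theta,\mu)=B$. We have
$$e^{\psi(\theta,\mu)}=\sum_k\frac{k^ke^{-k}}{k!}\,e^{-(1-\theta)(k\log(k/\mu)-k+\mu)}.$$
Let $\lambda$ be the mean of the law proportional to these summands. Differentiation gives $B=(1-\theta)(\lambda/\mu-1)$.

For $a=(1-\theta)\log(\mu/\lambda)$, the summands defining $e^{\psi(\theta,a,\lambda)}$ are proportional to the same law. Thus $\partial_a\psi(\theta,a,\lambda)=0$, and this $a$ is a minimizer by convexity. The minimum equals
$$\psi(\theta,\mu)+(1-\theta)\big(\lambda\log(\lambda/\mu)-\lambda+\mu\big)=\rho+(1-\theta)\lambda\log(\lambda/\mu).$$
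Hence $b(\theta,\rho)\ge(1-\theta)\log(\lambda/\mu)$, as required. This proves all the assertions for IG.

*Step 4: a scalar bound for WJS.* Let $\zeta\ge0$ have finite support and mean one. Write MI for mutual information, and define
$$\Gamma(x)=\sup\{E\varphi(E[\zeta\mid U]):\mathrm{MI}(\zeta;U)\le x\}.$$
This function is nonnegative and nondecreasing, and it is concave by time sharing. We claim that
$$\Gamma(\rho)\ge\theta E\varphi(\zeta)-b(\theta,\rho)\qquad\text{for all }\theta\ge0. \tag{14}$$

Take $a,\lambda$ with $\psi=\psi(\theta,a,\lambda)<\infty$. Given $\zeta=z$, draw $t$ from the law proportional to $e^{\lambda(tz-\varphi^*(t))}Q(dt)$. The number $x=\mathrm{MI}(\zeta;t)$ is at most the average relative entropy of this law from $Q$. By (6) and $E\zeta=1$,
$$x\le\lambda E(t\zeta-\varphi^*(t))-\theta\lambda E\varphi(\zeta)+\psi\le\lambda\Gamma(x)-\theta\lambda E\varphi(\zeta)+\psi .$$

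Let $s\ge0$ be a supergradient of $\Gamma$ at $\rho$. If $s>0$, take $\lambda=1/s$. Then
$$\Gamma(\rho)\ge\Gamma(x)+(\rho-x)/\lambda\ge\theta E\varphi(\zeta)+(\rho-\psi)/\lambda,$$
and optimizing over $a$ gives (14). If $s=0$, then $\Gamma(\rho)\ge\Gamma(x)$ for all $x$. Optimizing over $a$ gives $\Gamma(\rho)\ge\theta E\varphi(\zeta)-b(\theta,\rho)-\rho/\lambda$, and we let $\lambda\to\infty$.

*Step 5: the lower limit for balanced WJS.* We use the type covering lemma [11, Lemma 9.1]. Fix finite source and reproduction alphabets, a distortion measure under which each source letter has a reproduction of distortion zero, and $\delta>0$. The lemma states that, for all large $R$, every type class of length $R$ can be covered by at most $e^{(\rho'+\delta)R}$ words, within the value of its distortion-rate function at rate $\rho'$.

Fix $\theta\ge0$ with $b=b(\theta,\rho)<\infty$, and fix $0<\delta<\rho/4$. Implied constants in this step depend only on $\rho$. Choose an integer $A\ge\max(2,1/\delta)$ such that the binary entropy of $1/A$ is at most $\delta/2$. Round each $x\in[0,A]$ to a point $x'$ of a finite grid in $(0,A]$. Make the grid so fine that $\varphi$ changes by at most $\delta$ on $[0,A]$ over any distance up to the largest rounding error. For $x>A$, put $x'=1$.

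Write $\mathcal L(\zeta\mid U)=E\varphi(\zeta)-E\varphi(E[\zeta\mid U])$. If $U$ determines whether $\zeta>A$, then
$$\mathcal L(\zeta'\mid U)\le\mathcal L(\zeta\mid U)+2\delta. \tag{15}$$
If $U$ also determines $\lfloor\zeta\rfloor$ on $\{\zeta>A\}$, where $\varphi''\le\delta$, then
$$\mathcal L(\zeta\mid U)\le\mathcal L(\zeta'\mid U)+3\delta. \tag{16}$$

Let $z$ be a nonnegative vector with average one, and let $\zeta$ be a uniformly chosen coordinate of $z$. Then $E\varphi(\zeta)=\Phi(z)\le2\log2$. By (14) and the concavity of $\Gamma$, some $U$ satisfies
$$\mathrm{MI}(\zeta;U)\le\rho-4\delta,\qquad \mathcal L(\zeta\mid U)\le(1-\theta)\Phi(z)+b+O(\delta).$$
Append the indicator of $\{\zeta>A\}$ to $U$. By Markov's inequality this adds at most $\delta$ to the mutual information. It does not increase the loss, and (15) now applies.

The loss $\mathcal L(\zeta'\mid U)$ is the expected Bregman distortion
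$$d(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)$$
between $\zeta'$ and $E[\zeta'\mid U]$. Both lie in a fixed compact subinterval of $(0,\infty)$. So $E[\zeta'\mid U]$ may be rounded to a fixed finite reproduction alphabet, containing the source alphabet, at an additional cost of $\delta$. Therefore the type of $z'$ has distortion at most $(1-\theta)\Phi(z)+b+O(\delta)$ at rate $\rho-3\delta$.

Let $T$ record the type of $Z'$, a covering word for $Z'$, and the positions and integer parts of the coordinates exceeding $A$. There are polynomially many types and at most $e^{(\rho-2\delta)R}$ words for each. The last item takes at most $\sum_{j\le R/A}\binom Rj^2\le e^{\delta R}$ values. So $T$ has at most $J$ values for large $R$.

Conditional means minimize expected Bregman distortion. Applying (16) to each coordinate therefore gives
$$I(X)-I(T)=\frac1R\sum_r\mathcal L(Z_r\mid T)\le(1-\theta)I(X)+b+O(\delta).$$
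Let $\delta\to0$ and optimize over $\theta$. This gives $\liminf G^{\rm bal}_{R,J}(\beta)\ge F(\beta,\rho)$, which with (13) completes the proof. ∎

### Theorem 3.2 proof

The strict inequality for $m(\eta)$ is in Lemma 2.

*Upper bound.* Apply Lemma 4 with $\theta=\eta$, $B=0$, $q=p$ and $\rho=\log m(\eta)$. Put $\gamma=(1-\eta)H^{-2}/3$, and cover the vectors with $\gamma\varepsilon\le\Phi(z)\le R/(\gamma\varepsilon)$. A codeword in the set (8) has gain at least $(\eta+3\gamma)\Phi(z)$. By Lemma 1(c), the vectors outside this range contribute at most $2\gamma\varepsilon\le2\gamma I(X)$ to $E\Phi$.

With $J=1+\lceil|\nu|\log(1/\gamma)\rceil$, the probability of a miss is at most $\gamma$. Hence
$$I_J(X)\ge(\eta+3\gamma)(1-\gamma)(1-2\gamma)I(X)\ge\eta I(X).$$
For $\varepsilon\le1/2$ and an absolute constant $C$, this gives
$$J^*(\eta,R,\varepsilon)\le C\Big(\frac{R}{1-\eta}\Big)^{12}m(\eta)^R\log(1/\varepsilon). \tag{17}$$

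In the rest of this proof, constants may depend on $\eta$. To separate the two terms, return to (10) and put $\psi_\infty=-\frac12\log(1-\eta)$. By Lemma 2, there is $\lambda_0\in(0,1)$ such that $\psi(\eta,\lambda)\le\psi_\infty+C/R$ whenever $\lambda\notin[\lambda_0,R]$.

Call a stage exceptional if some $\lambda_r$ lies in $[\lambda_0,R]$. For each $r$ this involves $O(R\log^2R)$ values of $i$, so there are $O(R^3\log^2R)$ exceptional stages. Each contributes at most $m(\eta)^R$ to the sum in (10). Every other stage contributes at most $C(1-\eta)^{-R/2}$. It follows that $J\le C_\eta R^{12}\Xi$.

*Lower bound, first term.* Let $\lambda$ attain $m=m(\eta)$, and put $d=R-1$. Give each of the first $d$ classes probability $q=c/R^2$, where $c$ is a small constant, and put $p_R=1-dq$.

Draw $k_1,\dots,k_d$ independently from the tilted law $\Pr(K_\lambda=k)e^{\eta\lambda\varphi(k/\lambda)}/m$. Condition on their sum being at most twice its mean, an event of probability at least $1/2$. Put
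$$V_r=k_r/\lambda\quad(r\le d),\qquad V_R=\Big(1-q\sum_{r\le d}V_r\Big)\Big/p_R .$$
Then $EV_r\le C$ for $r\le d$, and $|V_R-1|\le CqR$.

With probability $w=c/R$, let $Z=V$. Otherwise let $Z=z^\circ$, where
$$z^\circ=\mathbf 1-\frac{w}{1-w}(EV-\mathbf 1).$$
For small $c$, (1) holds, and
$$p_R\varphi(V_R)\le Cq^2R^2,\qquad \Phi(z^\circ)\le Cw^2qR.$$
By (2), Lemma 1(b) applies to the first $d$ coordinates of $V$, with $n=\lambda/q$ and $M=m^d/2$. Bounding the remaining gains by the last display gives
$$I_J(X)-\eta I(X)\le\frac{wq}{\lambda}\big\{\log(2Jm^{-d})+Cc\big\}.$$
Choose $c$ so that $Cc<1$. Keeping a fraction $\eta$ then requires $J\ge m^{R-1}/(2e)$.

The conditioning does not decrease $\Pr(k_r=0)$. Hence $I(X)\ge wqd\,\Pr(k_1=0)\varphi(0)\ge c'R^{-2}$, and the example is admissible for the stated range of $\varepsilon$.

*Lower bound, second term.* Take balanced classes and the norm $\|x\|^2=R^{-1}\sum_rx_r^2$. Let $V$ be uniform on the unit sphere of $\{x:\sum_rx_r=0\}$. Put $\gamma=c/R$ and $\delta_i=2^{-i}\gamma/\sqrt R$ for $0\le i<S$. Choose $i$ with probability proportional to $\delta_i^{-2}$, and set $Z=\mathbf 1+\delta_iV$. Every scale then contributes equally to $E\|Z-\mathbf 1\|^2$.

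All coordinates of $Z$ and of its conditional means lie within $\gamma$ of one. There $\varphi(z)=(1+O(\gamma))\varphi''(1)(z-1)^2/2$. Given a slicing $T$, put $y_j=E[Z-\mathbf 1\mid T=j]$ and $x_{ij}=\|y_j\|/\delta_i$. Let $s_j$ be the cosine of the angle between $V$ and $y_j$, with $s_j=0$ if $y_j=0$. Since $E\|y_T\|^2=E(2\langle Z-\mathbf 1,y_T\rangle-\|y_T\|^2)$,
$$\frac{I(T)}{I(X)}\le C\gamma+\frac1S\sum_iE\max_j(2x_{ij}s_j-x_{ij}^2).$$

Put $\tau=\eta-\eta/(2R)$. The expression $2xs-x^2$ is at most one, and it exceeds $\tau$ only if $s^2>\tau$ and $\tau/2<x<2$. For each $j$, the latter condition holds for a bounded number of $i$. Also
$$\Pr(s_j^2>\tau)\le(1-\tau)^{(R-2)/2}.$$
This is trivial for $R=2$ or $y_j=0$. Otherwise $1-s_j^2$ has law $\mathrm{Beta}((R-2)/2,1/2)$, which stochastically dominates $\mathrm{Beta}((R-2)/2,1)$. Consequently
$$\frac{I_J(X)}{I(X)}\le\eta-\frac{\eta}{2R}+C\gamma+\frac{CJ}{S}(1-\eta)^{R/2}.$$
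For small $c$, keeping a fraction $\eta$ requires $J\ge c'SR^{-1}(1-\eta)^{-R/2}$.

Finally, $I(X)\ge c'R^{-3}4^{-S}$. When $\varepsilon\le c_\eta R^{-4}$, we may therefore take $S\ge c''\log(1/\varepsilon)$ and still have $I(X)\ge\varepsilon$. The two lower bounds together prove the theorem. ∎

### Theorem 3.3 proof

Fix $0<\gamma<1$ and put $\eta=(1-\gamma)\log J/(\kappa R)$, which tends to zero. By Lemma 2, $m(\eta)^R=J^{1-\gamma+o(1)}$. With $\varepsilon=e^{-R}$, the right side of (17) is at most $J$ for large $R$, by (C2). Hence
$$G_{R,J}(\beta)\ge(1-\gamma)\frac{\beta\log J}{\kappa R}.$$

For the converse, use the balanced example in (12) with $\theta=0$ and $\lambda=\lambda_*$. By (2), a sum of $R$ independent copies of $K_{\lambda_R}$ has the law of $K_n$. So (5) gives $M_R=\Pr(K_n=n)\ge c/\sqrt n$, and
$$I_J(X)\le(1+o(1))\frac{\log J}{\lambda_*R}.$$
Again by (5), for each fixed $k$,
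$$\Pr(k_1=k)=\Pr(K_{\lambda_R}=k)\frac{\Pr(K_{n-\lambda_R}=n-k)}{\Pr(K_n=n)}\to\Pr(K_{\lambda_*}=k).$$
Fatou's lemma gives $\liminf I(X)\ge\kappa/\lambda_*>\beta_0$.

Use this $Z$ with probability $\beta/I(X)$, and use the vector $\mathbf 1$ otherwise. The resulting index is $\beta$. By the convexity of $I_J$,
$$G^{\rm bal}_{R,J}(\beta)\le(1+o(1))\frac{\beta\log J}{\kappa R}.$$
Since $G_{R,J}\le G_{R,J}^{\rm bal}$ and $\gamma$ is arbitrary, both equivalences follow. The inequality $\kappa>1/2$ is in Lemma 2. ∎

### Theorem 3.4 proof

(a) We have $I_J(X_j)\ge G$ for $j\in D$, and $I_J(X_j)\le I(X_j)\le\alpha$ otherwise. This proves the population statement.

For WJS, $I$ is twice the Jensen-Shannon divergence between the joint law and the product of its marginals. The square root of this divergence is a metric [16], and the divergence is at most $\log2$ times the total variation distance [17].

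Apply Hoeffding's inequality to every subset of every table. With probability at least $1-P2^{RL}e^{-2N\tau^2}$, all $P$ empirical tables are within total variation $\tau$ of their population tables. The same then holds after any slicing, and the products of marginals are within $2\tau$. Hence, for every $j$,
$$\Big|\sqrt{\hat I_J(X_j)}-\sqrt{I_J(X_j)}\Big|\le\sqrt{2\log2}\,(1+\sqrt2)\sqrt\tau<\frac{\sqrt G-\sqrt\alpha}{2},$$
and the ranking is preserved.

(b) Choose a model with $I(X_1)\ge\beta$ and $I_J(X_1)<\alpha$. The convexity of $\Phi$ gives $I(Y)\ge I(X_1)>\alpha$. Using an independent coin, let $X_2$ equal $Y$ with probability $\alpha/I(Y)$ and a blank symbol otherwise. Then $X_2$ has $R+1\le J$ values, so $I_J(X_2)=I(X_2)=\alpha>I_J(X_1)$. ∎
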